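# Neighborhood Sampling Can Learn a Better Graph Neural Network: A Square-Root Law for the Fanout

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood sampling changes what a graph neural network learns, but it has been unclear whether the change helps and which sampler to prefer. We answer both questions for an infinitely wide two-layer GCN, trained with a fresh sample at every step, in a high-dimensional model with informative and nuisance features. For every fanout and every polynomial degree of the target, we determine the number of labels needed, with upper and lower bounds that match in the exponent. When the nuisance is strong, sampling $\sqrt d$ of the $d$ neighbors needs polynomially fewer labels than full-graph training, and no sampler of fixed effective size does better. A constant fanout needs polynomially more labels than the full graph for every nonlinear target. The gain can be extreme: one label per class may suffice with sampling, while every predictor built from the full-graph kernel fails with any prescribed polynomial number of labels.

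## 1 Introduction

Graph neural networks (GNNs) on large graphs are usually trained by aggregating $k$ randomly chosen neighbors of a node instead of all $d$ (Hamilton et al., 2017). The *fanout* $k$ is commonly viewed as a trade between cost and accuracy. Theory supports this view: sampled gradients become consistent as the sample grows (Chen & Luss, 2018), and a recent generalization bound improves with the fanout (Liu et al., 2026). In experiments, however, sampled training often beats full-graph training (Liu et al., 2026; Wang et al., 2026).

Niu et al. (2025) studied this matter through the neural tangent kernel (NTK). They showed that different samplers give different Gaussian processes and asked which sampler is best. Comparing covariances in the Loewner order did not produce an answer. Here we compare samplers by the prediction error of the trained network, in a model where its threshold can be computed.

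Our findings are as follows.

1. (Sections 3–4.2) We obtain the label complexity of a sampled graph convolutional network (GCN) at every fanout. Above the threshold, stochastic gradient descent (SGD) learns in polynomially many steps. Below it, SGD fails at every stopping time.

2. (Section 4.3) The threshold ranks the fanouts. Sampling beats the full graph exactly when the nuisance variance per coordinate is polynomially large, and $k=\sqrt d$ is then optimal. We also prove the increase of prior variance that Niu et al. (2025) observed, at any depth and on any graph.

3. (Section 5) The optimality extends to weighted and adaptive samplers. The failure of the full graph extends, under strong nuisance, to every predictor in the span of its kernel.

Table 1 illustrates the result.

| Nuisance energy | $k=O(1)$ | $k=d^{1/4}$ | $k=d^{1/2}$ | $k=d^{3/4}$ | Full graph |
|---|---|---|---|---|---|
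| $D=p$ | 1.2 | 0.6 | **0.4** | **0.4** | **0.4** |
| $D=p^{1.5}$ | 2.2 | 1.0 | **0.6** | 0.8 | 1.4 |
| $D=p^{2}$ | 3.2 | 1.6 | **1.0** | 1.4 | 2.4 |

*Table 1: The exponent $\log_p N^*(k)$ from (5), for the XOR target with $p$ nuisance coordinates and degree $d=p^{0.8}$. On a regular tree, the label threshold is $N^*(k)/d$.*

## 2 Background: The Data Model and the Sampled GCN-NTK

### 2.1 Data Model

Fix a finite set $\mathcal Z$ of unit vectors in $\mathbb R^r$, called classes, and a nonconstant target $y:\mathcal Z\to\mathbb R$. Let $j\ge1$ be the least degree of a polynomial that equals $y$ on $\mathcal Z$. Let $\rho>0$ be the least mean squared error on $\mathcal Z$ of a polynomial of degree below $j$. For example, parity on $\{\pm j^{-1/2}\}^j$ has degree $j$ and $\rho=1$, which is the error of predicting zero. XOR is the case $j=2$.

**Definition 1 (Data).** A *root* of class $z$ has label $y(z)$ and aggregates from $b$ nodes, called *branches*. Each branch $a$ aggregates from $d$ *leaves*. The $v$-th leaf has the feature vector
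$$\big(z,\ \sqrt D\,G_a(:,v)\big)\in\mathbb R^r\times\mathbb R^p,$$
where the $G_a\in\mathbb R^{p\times d}$ are independent, uniformly random matrices with orthonormal columns. The training set has $n$ roots with disjoint neighborhoods, equally many per class. We write $N=nb$.

The regular tree has $b=d$, and $b=1$ gives a network with a single aggregation. Independent Gaussian nuisance vectors would be nearly orthogonal and of nearly equal length; Definition 1 makes both properties exact.

We let $p\to\infty$. Each of $d,D,n,b,k$ has the form $p^{c+o(1)}$ for its own constant $c\ge 0$. We write $A\lesssim B$ if $A\le p^{o(1)}B$, and $A\ll B$ if $A\le p^{-c}B$ for some $c>0$ and all large $p$. Throughout,
$$1\ll d\ll p,\qquad d\ll D.$$
The last condition says that averaging alone does not remove the nuisance. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 The Sampled Network and Its Tangent Kernel

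**Definition 2 (Node-wise sampling).** Given fanouts $(k,k')$, a root draws a uniform $k'$-subset of its branches. Let $\pi$ be the uniform probability vector on this subset. Independently, each branch $a$ draws a uniform $k$-subset $S_a$ of its leaves and aggregates with weights $w_a=\mathbf 1_{S_a}/k$.

We assume that $k'<b$, or $b=1$, or $(k,k')=(d,b)$. The last case is full-graph training. On the regular tree, every common fanout $k'=k$ is covered.

The aggregated feature of a branch has the deterministic squared norm $1+D/k$. We scale the first layer so that its input is the unit vector
$$\xi_a=\big(\sqrt s\,z,\ \sqrt{1-s}\,G_au_a\big),\qquad u_a=\sqrt k\,w_a,\qquad s=\frac{k}{k+D}.\tag{1}$$
A two-layer ReLU GCN (Kipf & Welling, 2017) applies a one-hidden-layer network to each $\xi_a$ and averages with the weights $\pi$.

Two sampled neighborhoods are two inputs to the same network. Applying Theorem 2 of Niu et al. (2025) to their disjoint union, with weight and bias scales $\sigma_w,\sigma_b>0$, gives the NTK
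$$\Theta=\sum_{a,a'}\pi_a\pi'_{a'}\,h(\xi_a\cdot\xi'_{a'}),\tag{2}$$
$$h(t)=\sigma_b^2+\frac{\sigma_w^2(\sigma_b^2+\sigma_w^2)}{2\pi}\big(\sin\vartheta+2(\pi-\vartheta)\cos\vartheta\big),\qquad \cos\vartheta=\frac{\sigma_b^2+\sigma_w^2t}{\sigma_b^2+\sigma_w^2}.$$
As a series in $\cos\vartheta$, the function $h$ has nonnegative coefficients, infinitely many of them positive. Hence $h(t)=\sum_qh_qt^q$ with every $h_q>0$. We absorb a constant into the learning rate so that $h(1)=1$.

No other property of $h$ is used. In particular, a deeper ReLU network may be placed between the two aggregations.

## 3 Evolution of the Infinitely Wide GCN Under Resampling

The masked kernels of Niu et al. (2025) pair a sample with itself. When samples are redrawn, an update computed on one sample acts on the prediction for another, so we work with the two-sample kernel (2).

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $h$ on the unit sphere of $\mathbb R^{r+p}$. A function $F\in\mathcal H$ predicts $\sum_a\pi_aF(\xi_a)=\langle F,\psi\rangle$, where $\psi\in\mathcal H$ represents the sampled neighborhood and $\|\psi\|\le1$. At infinite width, the mean of the network over its initialization follows kernel SGD (Jacot et al., 2018; Lee et al., 2019):
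$$F_0=0,\qquad F_{t+1}=F_t-\eta\big(\langle F_t,\psi_t\rangle-y_t\big)\psi_t.\tag{3}$$
Each step uses a uniformly random training root and a fresh sample, and $\eta\in(0,1]$ is fixed. The update may also be averaged over a mini-batch or over all roots. Put $\bar F_T=\frac1T\sum_{t<T}F_t$.

Let $\mathcal L(F)$ be the mean squared error over training roots and samples. Let $\mathcal R(F)$ be the mean squared error on a new root of uniformly random class, evaluated with the same sampler. Call $F^\circ$ an *interpolant* if it predicts every training label exactly under every possible sample.

**Proposition 1.** For every interpolant $F^\circ$ and every sequence of samples, $\|F_t\|\le2\|F^\circ\|$ for all $t$. Moreover, $\mathrm E\,\mathcal L(\bar F_T)\le\|F^\circ\|^2/(\eta T)$.

This is the classical Widrow–Hoff estimate (Cesa-Bianchi et al., 1996). Proofs of all statements are in Appendix B.

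## 4 Label Complexity Under Neighborhood Sampling

### 4.1 The Threshold

Define
$$\varepsilon=\max\Big\{\frac1k,\frac kd\Big\},\qquad e_m=\frac kd\,\varepsilon^{m-1}.\tag{4}$$
Up to constants, $e_m$ is the $m$-th moment of the overlap $|S\cap S'|/k$ of two independent samples. Let
$$N^*(k)=\min_{M=0,1,2,\dots}\ \max\Big\{\Big(\frac pd\Big)^M,\ \Big(\frac Dk\Big)^je_{M+1}\Big\}.\tag{5}$$

**Theorem 2.** Under node-wise sampling, the following hold.

1. If $N\gg N^*(k)$, there is a constant $\gamma$ such that $\mathcal R(\bar F_T)\to0$ in probability whenever $T\ge p^\gamma$.
2. If $N\ll N^*(k)$, then w.h.p. all iterates $F_t$ and all averages $\bar F_T$ have risk at least $\rho-o(1)$.

Below the threshold, the network is therefore no better than a polynomial of lower degree. For parity, it is no better than predicting zero.

### 4.2 Memorizing Versus Learning

Two kinds of interpolants compete. One evaluates the true polynomial on the informative coordinates and has squared norm $O((D/k)^j)$. The other recognizes each training branch by its nuisance vectors, and must do so under all $\binom dk$ samples. We first bound the cost of the second kind.

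**Proposition 3.** If $m\ge1$ is fixed and $N\ll(p/d)^m$, then w.h.p. there is an interpolant with $\|F^\circ\|^2=O(N/e_m)$.

The main technical step is the converse: a function of smaller norm that fits the training data must generalize.

**Proposition 4.** Let $M\ge0$ satisfy $(p/d)^M\ll N\lesssim(p/d)^{M+1}$. There is a constant $\gamma$ such that w.h.p., for all $F\in\mathcal H$ simultaneously,
$$\mathcal R(F)\lesssim\frac{e_{M+1}}N\|F\|^2+p^\gamma\mathcal L(F).$$

These statements explain the square root. Agreement across samples imposes about $Nd^m$ constraints on the degree-$m$ part of $F$, which has about $p^m$ coefficients. Degrees up to $M$ thus become unusable for memorizing. Each excluded degree multiplies the cost of memorizing by $1/\varepsilon=\min\{k,d/k\}$.

A small sample can be recognized from one of its members, and a large sample from the neighborhood mean. Recognition is hardest at $k=\sqrt d$, where two samples share one leaf on average.

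### 4.3 Discussions

Formula (5) ranks the fanouts.

**Theorem 5.**

1. $N^*(d)=(D/d)^j$. If $k\lesssim1$, then $N^*(k)=p^{o(1)}d^{\,j-1}N^*(d)$.
2. For every $k$, $N^*(k)\ge\min\{N^*(\sqrt d),N^*(d)\}$.
3. If $D\gg p$, then $N^*(\sqrt d)\ll N^*(d)$. If $D\lesssim p$, then $N^*(d)\lesssim N^*(k)$ for every $k$.
4. If $D=p$, then $N^*(k)\lesssim N^*(d)$ if and only if $k\gtrsim d^{(j-1)/(2j-1)}$.

The ratio $D/p$ is the variance of a nuisance coordinate. When it is polynomially large, $\sqrt d$ is an optimal fanout and strictly beats the full graph. When it equals one, $1/2$ is the smallest fanout exponent that matches the full graph on targets of all degrees.

Prior variance would not reveal this ranking. Niu et al. (2025) observed that sampling seems to enlarge the covariance, and noted that induction in the Loewner order fails. Induction does work in a larger cone.

**Proposition 6.** Consider a ReLU GCN of any depth $L$, with $\sigma_b>0$, on any graph whose aggregation matrix $A$ is entrywise nonnegative. Let $K^{(L)}$ be its prior covariance. Let $\tilde K^{(L)}$ be the covariance given by any of the three masked recursions in Theorems 4–6 of Niu et al. (2025). Then $\tilde K^{(L)}-K^{(L)}$ is the sum of a positive semi-definite matrix and an entrywise nonnegative matrix. In particular, $\tilde K^{(L)}(x,x)\ge K^{(L)}(x,x)$ for every node $x$.

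This settles their question for the prior variance at each node. By that criterion the full graph always comes first, whereas by prediction error it need not.

## 5 From Node-Wise Sampling to General Samplers and Learners

One may hope to improve on uniform subsets by choosing or weighting neighbors more carefully.

**Definition 3 (Effective fanout).** A sampler has *effective fanout* $k\in[1,d]$ if $\pi$ is always a probability vector and every $w_a\in\mathbb R^d$ satisfies $\sum_vw_a(v)=1$ and $\|w_a\|^2=1/k$. Negative entries of $w_a$ are allowed. During training, the weights may depend on the features, the labels, and the current network. At test time, they are independent of the features.

Equations (1)–(3) remain valid for such samplers.

**Theorem 7.** If $N\ll\min\{N^*(\sqrt d),N^*(d)\}$, then the conclusion of Theorem 2(2) holds for every sampler in Definition 3. Hence, when $D\gg p$, uniform subsets of size $\lceil\sqrt d\rceil$ attain the optimal label exponent in this class.

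One may also hope to rescue full-graph training by a different loss, by weight decay, or by rescaling the output. All of these keep the predictor in the span of the kernel at the training inputs. For strong enough nuisance, that span contains no good predictor.

**Theorem 8.** Let $(k,k')=(d,b)$. Suppose that a fixed integer $m$ satisfies $N^2\ll p^m$ and $Nbp^m\ll(D/d)^{2j}$. Then w.h.p. every function $F(\xi)=\sum_a\alpha_ah(\xi_a\cdot\xi)$ with $\alpha\in\mathbb R^N$ has risk at least $\rho-o(1)$.

Consequently, for every integer $B\ge1$, there are $d$ and $D$, polynomial in $p$, with the following property on the regular tree. SGD with fanout $\lceil\sqrt d\rceil$ learns from one label per class, whereas every such full-graph predictor fails with $p^B$ labels per class.

## 6 Additional Related Work and Concluding Remarks

Li et al. (2022) and Zhang et al. (2023) give sufficient sample sizes for GNNs trained with graph sampling. We know of no earlier matching upper and lower bounds as a function of the fanout. Our data model is a homophilous relative of the XOR block model of Baranwal et al. (2023).

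Polynomial thresholds for kernel regression originate with Ghorbani et al. (2021). Our full-graph threshold is an instance of the effective-dimension phenomenon of Ghorbani et al. (2020). Sampling is also a form of data augmentation. Augmentation is known to penalize variance (Dao et al., 2019), and it gives polynomial gains when it comes from a symmetry group (Mei et al., 2021). In our setting, the augmented inputs of one example span a random subspace, and the overlap of two samples governs the gain.

The results have limits:

- They concern squared error at infinite width with two aggregations. Except under Theorem 8, they do not exclude that a rescaled output succeeds earlier, and they do not address classification error.
- The sampler is also used at test time. Averaging predictions over several samples leaves Theorem 2 unchanged, but switching to the full neighborhood at test time is not covered.
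- Neighbors share their class, and the nuisance vectors are exactly orthogonal and avoid the informative coordinates.
- Samplers with random $\|w_a\|$, such as independent Bernoulli sampling, fall outside Definition 3.

Edges between classes and deeper nonlinear message passing are the natural next cases.

## Appendix A: Standard Tools

Constants $c,C>0$ may depend on $\mathcal Z$, $y$, $h$, the exponents, and any fixed polynomial degree. They do not depend on $p$.

**(T1) Spherical harmonics.** Degree-$q$ harmonics on $\mathbb S^{p-1}$ form an irreducible representation of $O(p)$ of dimension $J_q\asymp p^q$. They have an equivariant feature map $\Phi_q$ with $\Phi_q(g)\cdot\Phi_q(g')=Q_q(g\cdot g')$, where $Q_q$ is the Gegenbauer polynomial with $Q_q(1)=1$. For uniform $g$ and $q\ge1$, we have $\mathrm E\Phi_q=0$ and $\mathrm E\Phi_q\Phi_q^T=I/J_q$.

The monomial $t^q$ is a convex combination of $Q_0,\dots,Q_q$, and $Q_1(t)=t$. The leading coefficient of $Q_q$ tends to one, and its coefficient of $t^{q-2i}$ is $O(p^{-i})$. Hence
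$$|Q_q^{(m)}(t)|\le C(|t|+p^{-1/2})^{q-m},\qquad 0\le m\le q.\tag{6}$$

**(T2) Overlaps.** Let $H$ be the size of the intersection of two independent uniform subsets, of equal size at most $k$, of a set with at least $d/2$ elements. Its $i$-th factorial moment is at most $(2k^2/d)^i$. So $\mathrm EH^q\le C(k^2/d+(k^2/d)^q)$ for $q\ge1$. Since $\varepsilon\ge d^{-1/2}\ge p^{-1/2}$, for fixed $m$ we obtain
$$\mathrm E(H/k)^q\le Ce_q,\qquad \mathrm E\big((H+m)/k+p^{-1/2}\big)^q\le C\varepsilon^q,\qquad \mathrm E|Q_q(H/k)|\le Ce_q.\tag{7}$$
The last bound uses $Q_1(t)=t$ for $q=1$, and (6) with $p^{-q/2}\le\varepsilon^{q-2}/d\le e_q$ for $q\ge2$.

**(T3) Random frames.** Let $W\in\mathbb R^{p\times d}$ with $\|W\|\le1$ and an orthogonal projection $P$ be fixed. Concentration on the sphere and a net argument show that, with probability $1-O(e^{-d})$,
$$\|W^TG_a\|\le C\sqrt{d/p},\qquad\|G_a^TPG_a-(\operatorname{tr}P/p)I\|\le C\sqrt{d/p}.$$

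**(T4) Matrix sums.** Let $X_1,\dots,X_\ell$ be independent, bounded, positive semi-definite matrices of dimension $p^{O(1)}$. By the matrix Rosenthal inequality (Tropp, 2015),
$$\mathrm E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathrm EX_i\Big\|+C\log p\cdot\mathrm E\max_i\|X_i\|.\tag{8}$$
If they are also identically distributed and $\mathrm EX^2\preceq\lambda\,\mathrm EX$, then w.h.p.
$$\tfrac\ell2\,\mathrm EX\preceq\sum_iX_i+C\lambda\log p\cdot I.\tag{9}$$
To see (9), note that $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\log\mathrm Ee^{-X/\lambda}\preceq-\mathrm EX/(2\lambda)$. Iterate the inequality $\mathrm E\operatorname{tr}e^{W+Y}\le\operatorname{tr}e^{W+\log\mathrm Ee^Y}$, valid for fixed symmetric $W$ and random symmetric $Y$ (Tropp, 2012). It bounds $\mathrm E\operatorname{tr}\exp\big((\frac\ell2\mathrm EX-\sum_iX_i)/\lambda\big)$ by the dimension. Markov's inequality then gives (9).

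**(T5) Kernels** (Aronszajn, 1950). The function $\langle U,\xi^{\otimes q}\rangle$ has squared $\mathcal H$-norm at most $\|U\|^2/h_q$. Restriction to a subset does not increase an RKHS norm. A function in the RKHS of a sum of kernels splits into parts, one for each kernel, whose squared norms add up to its own. Finally, for $f$ in the RKHS of $\kappa$ and a probability measure $\nu$, the Schur test gives
$$\int f^2\,d\nu\le\|f\|^2\sup_x\int|\kappa(x,x')|\,d\nu(x'),\tag{10}$$
where $x$ ranges over the support of $\nu$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1 (Evolution)

Let $r_t=\langle F_t-F^\circ,\psi_t\rangle$ be the residual. Since $\eta\|\psi_t\|^2\le1$,
$$\|F_{t+1}-F^\circ\|^2\le\|F_t-F^\circ\|^2-\eta r_t^2.$$
For a mini-batch, convexity gives the same inequality with the average of $r_t^2$. Thus $\|F_t-F^\circ\|\le\|F^\circ\|$ and $\eta\sum_t\mathrm E\mathcal L(F_t)\le\|F^\circ\|^2$. The triangle inequality and the convexity of $\mathcal L$ finish the proof. ∎

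### B.2 Proof of Proposition 3 (Cost of memorizing)

We prove a more general claim. W.h.p., for every $\tau\in(\mathbb R^d)^{\otimes m}$ with $\langle\tau,u^{\otimes m}\rangle=1$ for all possible sample vectors $u$, there is an interpolant with
$$\|F^\circ\|^2\le CN\|\tau\|^2.\tag{11}$$

Choose $m$ disjoint blocks of $p'=\lfloor p/m\rfloor$ nuisance coordinates, and let $G_a^{(i)}$ be the corresponding row blocks of $G_a$. Set
$$V_a=m^{m/2}\,G_a^{(1)}\otimes\dots\otimes G_a^{(m)},\qquad V=[V_1,\dots,V_N],\qquad\theta=N(d/p)^m\ll1.$$
Always $\|V_a\|\le C$. By (T3), outside an event of probability $O(N^2e^{-d})$,
$$\max_a\|V_a^TV_a-I\|=o(1),\qquad\max_{a\ne a'}\|V_a^TV_{a'}\|^2\le C(d/p)^m.$$
The symmetric matrix $\mathrm EV_aV_a^T$ commutes with the irreducible action of $O(p')^m$, so it is scalar. Taking the trace gives $\mathrm EV_aV_a^T\preceq C(d/p)^mI$.

Let $\Gamma$ be $V^TV$ with its diagonal blocks set to zero. We bound it by decoupling, as in the treatment of independent columns by Vershynin (2012). Averaging over uniformly random subsets $\mathcal I\subset[N]$ gives
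$$\mathrm E\|\Gamma\|\le4\max_{\mathcal I}\mathrm E\|V_{\mathcal I}^TV_{\mathcal I^c}\|.$$
Condition on $V_{\mathcal I}$ and apply (8) to $X_a=V_{\mathcal I}^TV_aV_a^TV_{\mathcal I}$ for $a\notin\mathcal I$. Their sum has norm $\|V_{\mathcal I}^TV_{\mathcal I^c}\|^2$. The sum of their conditional means has norm at most $C\theta\|V_{\mathcal I}\|^2\le C\theta(1+\|\Gamma\|)$. Also, $\|X_a\|\le N\max_{a'\ne a}\|V_{a'}^TV_a\|^2$. Therefore
$$(\mathrm E\|\Gamma\|)^2\le C\theta(1+\mathrm E\|\Gamma\|)+C\theta\log p.$$
It follows that $\mathrm E\|\Gamma\|\to0$, and so $V^TV\succeq I/2$ w.h.p.

Let $y_a$ be the label of the root of $a$. On this event, the equations $V_a^TU=y_a\tau$, $a\in[N]$, have a solution with $\|U\|^2\le CN\|\tau\|^2$. With $\xi^{(i)}$ denoting the $i$-th chosen block of $\xi$, define
$$F^\circ(\xi)=\Big(\frac m{1-s}\Big)^{m/2}\big\langle U,\ \xi^{(1)}\otimes\dots\otimes\xi^{(m)}\big\rangle.$$
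Then $F^\circ(\xi_a)=\langle U,V_au_a^{\otimes m}\rangle=y_a$, and (T5) gives (11).

For $u=\mathbf 1_S/\sqrt k$, both of the following tensors are admissible, where $\delta_v$ is the $v$-th coordinate vector:
$$\tau_1=(\mathbf 1/\sqrt k)^{\otimes m},\qquad\tau_2=k^{m/2-1}\sum_v\delta_v^{\otimes m}.$$
Their squared norms are $(d/k)^m$ and $dk^{m-2}$. The smaller of the two equals $1/e_m$. ∎

### B.3 Proof of Proposition 4 (Small norm implies generalization)

It suffices to bound the risk on one class $z$. Sums and averages over $a$ now run over the $N/|\mathcal Z|$ branches of this class. The constant $\gamma$ may increase from line to line. None of the random events below depends on $F$.

**Decomposition.** Put $f(g)=F(\sqrt s\,z,\sqrt{1-s}\,g)-y(z)$ for $g\in\mathbb S^{p-1}$. The restricted kernel $h(s+(1-s)t)$ has nonnegative Taylor coefficients that sum to one. Split it after a large constant degree $\bar q$. By (T1) and (T5),
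$$f=f_0+\sum_{q=1}^{\bar q}\langle c_q,\Phi_q\rangle+f_\infty,\qquad\sum_q\|c_q\|^2\le\|F\|^2.\tag{12}$$
Here $f_0$ is a constant, and $f_\infty$ has norm at most $\|F\|$ for a kernel $h_\infty$ satisfying $|h_\infty(t)|\le|t|^{\bar q+1}$. By (10), for uniform $g$,
$$\mathrm Ef_\infty(g)^2\le Cp^{-(\bar q+1)/2}\|F\|^2\le e_{M+1}\|F\|^2/N\tag{13}$$
once $\bar q$ is large enough.

**From roots to branches.** Let $\mathcal L_0=\operatorname{avg}_a\mathrm E_uf(G_au)^2$. Suppose $k'<b$. For the branches of one root, write $r_a=f(G_au_a)$. These variables are independent given the data, so $\sum_{a\ne a'}\mathrm Er_ar_{a'}\ge-\sum_a\mathrm Er_a^2$. Hence
$$\mathrm E\Big(\sum_a\pi_ar_a\Big)^2\ge\frac1{k'b}\Big(1-\frac{k'-1}{b-1}\Big)\sum_a\mathrm Er_a^2\ge\frac1{b^3}\sum_a\mathrm Er_a^2.$$
Thus $\mathcal L_0\le Cb^2\mathcal L(F)$, which also holds trivially if $b=1$. By Jensen's inequality, the risk on class $z$ is at most $\mathrm Ef(g)^2$.

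#### Case A: $1\ll k\ll d$

Here $\varepsilon\ll1$. Put $\theta_q=N(d/p)^q$, so that $\theta_q\gg1$ for $q\le M$ and $\theta_{M+1}\lesssim1$.

*Step 1: exchanging neighbors.* Fix $1\le m\le M$. Divide $[d]$ into $m$ groups, each made of $d'=\lfloor d/(4m)\rfloor$ disjoint pairs, and a remainder of size at least $d/2$.

An index $\mathbf i\in[d']^m$ selects one pair from each group. A sign vector $\sigma\in\{\pm1\}^m$ selects one member of each of these pairs. Add a uniform $(k-m)$-subset $S_0$ of the remainder, and let $u(\mathbf i,\sigma,S_0)$ be the indicator of the resulting $k$-set divided by $\sqrt k$. Define
$$\Lambda_{a,\mathbf i}f=k^{m/2}\,\mathrm E_{S_0}\sum_\sigma\sigma_1\cdots\sigma_m\,f\big(G_au(\mathbf i,\sigma,S_0)\big).$$
Such products of pair differences are standard in harmonic analysis on $k$-subsets; see Filmus (2016).

We compute the inner products of these functionals, for one branch, in the RKHS of a kernel $\varphi(g\cdot g')$. Two of the sets intersect in
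$$H+\#\{l:\ i_l=i'_l,\ \sigma_l=\sigma'_l\}$$
elements, where $H=|S_0\cap S_0'|$. If $i_l\ne i'_l$ for some $l$, the sum over $\sigma_l$ vanishes. Distinct indices therefore give orthogonal functionals. Each has squared norm
$$\omega_m(\varphi)=(2k)^m\,\mathrm E\sum_{l=0}^m(-1)^{m-l}\binom ml\varphi\Big(\frac{H+l}k\Big).$$
For polynomial $\varphi$, the alternating sum equals $k^{-m}\varphi^{(m)}(t)$ for some $t\in[H/k,(H+m)/k]$. By (6) and (7),
$$\omega_m(Q_q)=0\ \ (q<m),\qquad\omega_m(Q_m)\asymp1,\qquad\omega_m(Q_q)\le C\varepsilon^{q-m}\ \ (q>m).$$
Bounding each term separately gives $\omega_m(h_\infty)\le Ck^m\varepsilon^{\bar q+1}$. Since $\varepsilon\ll1$, a large $\bar q$ ensures that
$$\sum_{a,\mathbf i}(\Lambda_{a,\mathbf i}f_\infty)^2\le\varepsilon^{M+1}\|F\|^2.$$

*Step 2: summing over branches.* Let $q\ge m$ with $\omega_m(Q_q)>0$. By orthogonality,
$$\sum_{\mathbf i}\big(\Lambda_{a,\mathbf i}\langle c_q,\Phi_q\rangle\big)^2=\omega_m(Q_q)\,c_q^T\Pi_{a,q}c_q,$$
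where $\Pi_{a,q}$ is an orthogonal projection of rank $d'^m$. These projections are independent over $a$, with a law invariant under $O(p)$. Irreducibility gives $\mathrm E\Pi_{a,q}=(d'^m/J_q)I$. By (9) with $\lambda=1$, and by (8) with Markov's inequality, w.h.p.
$$\sum_a\Pi_{a,m}\succeq c\,\theta_mI,\qquad\Big\|\sum_a\Pi_{a,q}\Big\|\lesssim1+\frac{Nd^m}{p^q}\lesssim\begin{cases}\theta_q,&q\le M,\\1,&q>M.\end{cases}\tag{14}$$
Apply the functionals to (12) and isolate the term of degree $m$. On the event (14),
$$\theta_m\|c_m\|^2\lesssim\sum_{q=m+1}^M\varepsilon^{q-m}\theta_q\|c_q\|^2+\varepsilon^{M+1-m}\|F\|^2+\sum_{a,\mathbf i}(\Lambda_{a,\mathbf i}f)^2.\tag{15}$$

*Step 3: using the training loss.* The sets in Step 1 are rare under the sampler, so we randomize them. Permute the columns of each $G_a$ independently and uniformly. This preserves the law of the data. Hence, w.h.p. over the data, (14) holds with probability at least $1/2$ over the permutations.

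After permutation, each set is a uniform $k$-subset. By Cauchy–Schwarz, the last term of (15) then has mean at most $(4k)^mNd^m\mathcal L_0$. No other term depends on the permutations. Averaging (15) over the permutations that satisfy (14) thus replaces its last term by $p^\gamma\mathcal L_0$.

Set $E=\|F\|^2+p^\gamma\mathcal L_0$ with $\gamma$ large. Downward induction from $m=M$ gives
$$\theta_m\|c_m\|^2\lesssim\varepsilon^{M+1-m}E,\qquad1\le m\le M.\tag{16}$$

*Step 4: the nonconstant terms.* The term of degree $q$ in (12) has mean square $\|c_q\|^2/J_q$. For $q\le M$, (16) and $1/d\le\varepsilon$ give
$$\frac{\|c_q\|^2}{J_q}\lesssim\frac{\varepsilon^{M+1-q}E}{Nd^q}\le\frac{\varepsilon^ME}{Nd}\le\frac{e_{M+1}E}N.$$
For $q>M$, the same bound follows from $p^{-q}\le\theta_{M+1}/(Nd^{M+1})$.

*Step 5: the constant term.* Let $\nu_q=\operatorname{avg}_a\mathrm E_u\Phi_q(G_au)$. This is an average of independent centered vectors, each of squared norm at most $Ce_q$ by (7). Hence $\|\nu_q\|^2\lesssim e_q/N$ w.h.p. Using (16) for $q\le M$ and $\|c_q\|^2\le E$ for $q>M$, we get
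$$\langle c_q,\nu_q\rangle^2\lesssim e_{M+1}E/N.$$
Also, $(\mathrm E_uf_\infty(G_au))^2\le C\varepsilon^{\bar q+1}\|F\|^2$, which is smaller for large $\bar q$. Averaging (12) over the training branches and samples gives $f_0^2\lesssim\mathcal L_0+e_{M+1}E/N$. Together with Step 4 and (13), this proves Case A.

#### Case B: $k\lesssim1$ or $k\gtrsim d$

Now $\varepsilon\gtrsim1$, so $e_{M+1}\gtrsim k/d$. It suffices to bound the risk, up to a factor $p^{o(1)}$, by
$$E'=\frac k{dN}\|F\|^2+p^\gamma\mathcal L(F).$$
First, (10) and (T3) give w.h.p., for large $\bar q$,
$$\operatorname{avg}_a\mathrm E_uf_\infty(G_au)^2\le\|F\|^2\Big(\frac{Ck}{dN}+\max_{a\ne a'}\|G_a^TG_{a'}\|^{\bar q+1}\Big)\le CE'.\tag{17}$$
Stack $\Phi=(\Phi_1,\dots,\Phi_{\bar q})$ and $\mathbf c=(c_1,\dots,c_{\bar q})$. We divide the data into $\ell$ independent units, each with a feature vector $\Psi$ and a matrix $X=\mathrm E_u\Psi\Psi^T$.

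- If $k'<b$ or $b=1$, a unit is a branch and $\Psi=\Phi(G_au)$. By (10) and (7), $\|X\|\le\lambda:=Ck/d$.
- For the full graph, $u$ is deterministic. A unit is a root, and $\Psi$ is the average of its $b$ independent centered vectors $\Phi(G_au)$. Write $\Sigma=\mathrm E\Phi\Phi^T$ and note that $\|\Phi\|^2=\bar q$. Then $\mathrm EX=\Sigma/b$ and
$$\mathrm EX^2=b^{-4}\big[b\bar q\,\Sigma+b(b-1)(\bar q\,\Sigma+2\Sigma^2)\big]\preceq\lambda\,\mathrm EX,\qquad\lambda:=3\bar q/b.$$

In both situations, $\mathrm EX^2\preceq\lambda\mathrm EX$, $\mathrm E\|\mathrm E_u\Psi\|^2\le\lambda$, and $\lambda/\ell\le Ck/(dN)$.

The residual of a unit is $f_0+\langle\mathbf c,\Psi\rangle$ plus a term coming from $f_\infty$. By the loss bound and (17), the training mean square of $f_0+\langle\mathbf c,\Psi\rangle$ is $O(E')$. The training mean of $\Psi$ has squared norm $\lesssim\lambda/\ell$ w.h.p., so $f_0^2\lesssim E'$. Consequently, $\mathbf c^T(\operatorname{avg}X)\mathbf c\lesssim E'$, and (9) gives $\mathbf c^T(\mathrm EX)\mathbf c\lesssim E'$. The risk on class $z$ is at most
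$$3\big(f_0^2+\mathbf c^T(\mathrm EX)\mathbf c+\mathrm Ef_\infty^2\big)\lesssim E'.\qquad∎$$

### B.4 Proof of Theorem 2 (The threshold)

Since $p/d\gg1$, only boundedly many values of $M$ matter in (5).

**Part 1.** Let $M$ be the largest integer with $(p/d)^M\ll N$. Since $e_m$ is nonincreasing in $m$, the hypothesis gives $(D/k)^je_{M+1}\ll N$.

Let $P$ be a polynomial of degree $j$ that equals $y$ on $\mathcal Z$. Applying $P$ to the informative coordinates of $\xi/\sqrt s$ gives an interpolant of squared norm $O(s^{-j})=O((D/k)^j)$. By Propositions 1 and 4 and Markov's inequality, w.h.p.
$$\mathcal R(\bar F_T)\lesssim(D/k)^j\Big(\frac{e_{M+1}}N+\frac{p^\gamma}T\Big).$$
This tends to zero once $T$ exceeds a sufficiently large power of $p$.

**Part 2.** Give functions on $\mathcal Z$ the inner product of the uniform distribution. Let $\beta$ be the residual of $y$ after projection onto polynomials of degree below $j$, so that $\langle\beta,y\rangle=\|\beta\|^2=\rho$. The mean prediction on a new root of class $z$ is $\mu_F(z)=\mathrm E_gF(\sqrt s\,z,\sqrt{1-s}\,g)$. By Jensen and Cauchy–Schwarz,
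$$\sqrt{\mathcal R(F)}\ge\|y-\mu_F\|\ge\sqrt\rho-\langle\beta,\mu_F\rangle/\sqrt\rho.\tag{18}$$

For $|x|\le s$, put $\bar h(x)=\mathrm E\,h(x+(1-s)g\cdot g')$, with $g,g'$ independent and uniform. The event $|g\cdot g'|>1/2$ has probability $O(e^{-cp})$, and $h^{(j)}$ is bounded on $[-3/4,3/4]$. By Taylor's theorem, $\bar h$ is a polynomial of degree below $j$ plus $O(s^j)$. Since $\beta$ is orthogonal to such polynomials,
$$\sum_z\beta(z)\,\bar h(s\,z\cdot z')=O(s^j)\qquad\text{for all }z'\in\mathcal Z.\tag{19}$$
The functional $F\mapsto\langle\beta,\mu_F\rangle$ has squared norm
$$|\mathcal Z|^{-2}\sum_{z,z'}\beta(z)\beta(z')\bar h(s\,z\cdot z')=O(s^j).$$
Thus every $F\in\mathcal H$ satisfies
$$\sqrt{\mathcal R(F)}\ge\sqrt\rho-Cs^{j/2}\|F\|.\tag{20}$$

Let $m\ge1$ be the least integer with $N\ll(p/d)^m$. Then $(p/d)^{m-1}\lesssim N$, so taking $M=m-1$ in (5) shows that $N\ll(D/k)^je_m$. By Propositions 1 and 3, w.h.p. all iterates and averages satisfy $s^j\|F\|^2\le Cs^jN/e_m\to0$. Now apply (20). ∎

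### B.5 Proof of Theorem 5 (Ranking of fanouts)

Write $B_M(k)=(D/k)^je_{M+1}$.

1. If $k=d$ or $k\lesssim1$, then $\varepsilon\gtrsim1$, so $M=0$ is optimal in (5) up to a factor $p^{o(1)}$. It is exactly optimal when $k=d$. Substitution gives both formulas.

2. On $[1,\sqrt d]$, the function $B_M(k)=D^jk^{1-j-M}/d$ is nonincreasing. On $[\sqrt d,d]$, it is a monomial in $k$. Hence $B_M(k)\ge\min\{B_M(\sqrt d),B_M(d)\}$ for every $M$.

3. We have $B_M(\sqrt d)=(D/d)^jd^{(j-1-M)/2}$. If $D\gg p$, take $M=j$ in (5). If $D\lesssim p$, then $B_M(\sqrt d)\ge(D/d)^j$ for $M<j$, while $(p/d)^M\gtrsim(D/d)^j$ for $M\ge j$. Now use part 2.

4. For $k\ge\sqrt d$, take $M=j-1$. For $k\le\sqrt d$, any $M>j$ makes the first term in (5) too large, and $B_M$ is nonincreasing in $M$. The condition is therefore $B_j(k)\lesssim(p/d)^j$, which reads $k^{2j-1}\gtrsim d^{j-1}$. ∎

### B.6 Proof of Proposition 6 (Prior variance)

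Let $\mathcal K$ be the cone of sums of a positive semi-definite matrix and a symmetric, entrywise nonnegative matrix. Its members have nonnegative diagonals, and it is preserved by $X\mapsto AXA^T$.

For $\zeta\sim\mathcal N(0,K)$ and $\phi=\mathrm{ReLU}$, write $C(K)=\mathrm E\phi(\zeta)\phi(\zeta)^T$ and $\dot C(K)=\mathrm E\dot\phi(\zeta)\dot\phi(\zeta)^T$. Let $\cos\vartheta_{uv}=K_{uv}/\sqrt{K_{uu}K_{vv}}$. Differentiating the arc-cosine formula for $C$ in a direction $X$ gives
$$dC_{uv}=\dot C_{uv}X_{uv}+\frac{\sin\vartheta_{uv}}{4\pi}\Big(X_{uu}\sqrt{K_{vv}/K_{uu}}+X_{vv}\sqrt{K_{uu}/K_{vv}}\Big).$$
Let $X\in\mathcal K$. The matrix $\dot C$ is both positive semi-definite and entrywise nonnegative, so $\dot C\odot X\in\mathcal K$. The second term is entrywise nonnegative. Integrating along a segment shows that $\tilde K-K\in\mathcal K$ implies $C(\tilde K)-C(K)\in\mathcal K$.

Each masked recursion has the form
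$$\tilde K^{(l)}=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2A\tilde C^{(l-1)}A^T+P_l,\qquad P_l\succeq0.$$
For layer-wise sampling, this holds because the mask minus the all-ones matrix is positive semi-definite (Niu et al., 2025, Proposition 8). For node-wise sampling, $P_l$ is diagonal and nonnegative. Since $\tilde C^{(0)}=C^{(0)}$, induction on $l$ completes the proof. ∎

### B.7 Proof of Theorem 7 (General samplers)

The norm bound in Proposition 1 and the claim (11) allow any choice of training weights. Inequality (20) also remains valid, because at test time $G_au_a$ is uniform on the sphere given the weights.

Let $m$ be as in Part 2 of Appendix B.4. The hypothesis gives $N\ll\min\{B_{m-1}(\sqrt d),B_{m-1}(d)\}$. It suffices to find an admissible $\tau$ with $(k/D)^jN\|\tau\|^2\to0$. Every sample vector satisfies $\|u\|=1$ and $\mathbf 1\cdot u=\sqrt k$.

If $k\ge\sqrt d$, use $\tau_1$. The quantity in question is $N/B_{m-1}(k)$, which tends to zero by item 2 of Appendix B.5.

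If $k<\sqrt d$, take the tensor product of $\lfloor m/2\rfloor$ identity matrices, with one further factor $\mathbf 1/\sqrt k$ when $m$ is odd. Then $\|\tau\|^2\le(d/k)d^{(m-1)/2}$. Since $j\ge1$,
$$(k/D)^jN\|\tau\|^2\le(\sqrt d/D)^jNd^{m/2}=N/B_{m-1}(\sqrt d)\to0.$$
The final assertion follows from Theorems 2 and 5. ∎

### B.8 Proof of Theorem 8 (General full-graph predictors)

Let $z_a$ be the class of branch $a$ and let $g_a=G_a\mathbf 1/\sqrt d$. Fix a test class $z$, and let $\chi_a$ be the coefficient of $Q_m$ in the Gegenbauer expansion of $t\mapsto h(s\,z\cdot z_a+(1-s)t)$.

We claim that $\chi_a\to h_m>0$ uniformly in $a$. Terms of $h$ beyond a large constant degree $\bar q$ contribute at most $J_m\mathrm E(s+|g\cdot g'|)^{\bar q+1}=o(1)$. In the remaining polynomial, the coefficient of $t^q$ tends to $h_q$. By (T1), the coefficient of $Q_m$ in $t^q$ tends to one if $q=m$ and to zero otherwise. This proves the claim.

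W.h.p., $|g_a\cdot g_{a'}|\le C\sqrt{\log p/p}$ for all $a\ne a'$. By (6) and $N^2\ll p^m$, diagonal dominance gives $[Q_m(g_a\cdot g_{a'})]_{a,a'}\succeq I/2$.

A test prediction averages $b$ independent branches. Keeping only the degree-$m$ part of its variance on class $z$, we get
$$\mathcal R(F)\ge\frac c{bJ_m}\sum_{a,a'}\alpha_a\alpha_{a'}\chi_a\chi_{a'}Q_m(g_a\cdot g_{a'})\ge\frac{c\|\alpha\|^2}{bp^m}.$$
So either $\mathcal R(F)>\rho$ or $\|\alpha\|^2\le Cbp^m$. In the latter case, $\mu_F(z)=\sum_a\alpha_a\bar h(s\,z\cdot z_a)$ and (19) give
$$|\langle\beta,\mu_F\rangle|\le Cs^j\|\alpha\|_1\le C(d/D)^j\sqrt{Nbp^m}\to0.$$
Inequality (18) proves the first assertion.

For the second, take
$$D=p^{2B+3},\qquad M=4j(2B+3),\qquad b=d=\lceil p^{(M+1)/(M+2)}\rceil.$$
Then $B_M(\sqrt d)\le D^jd^{-M/2}\le1$ and $(p/d)^M\ll d$. Hence $N^*(\sqrt d)\ll d$, and Theorem 2 applies with one root per class.

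With $p^B$ roots per class, we have $N\ll p^{B+1}$. The choice $m=2B+2$ then satisfies $N^2\ll p^m$ and $Nbp^m\ll p^{3B+4}\ll(D/d)^{2j}$, so the first assertion applies. ∎
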